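\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\om}{\varOmega}
\newcommand{\Ho}{\mathring{H}^1}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yc}{\mathcal{Y}_c}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
\newcommand{\x}{\mathfrak{u}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\let\div\relax
\DeclareMathOperator{\div}{div}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\res}{res}

\title[Exact localization of the optimal test norm]{Exact localization of the optimal test norm and sharp DPG loss functions}
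\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a Discontinuous Petrov--Galerkin (DPG) loss function can reproduce the error of a prediction exactly, in the sense that its minimum over the interface variables is the squared $L_2$ error of the interior variables. This happens precisely when the optimal test norm is the restriction of an element-wise norm on the broken test space. For well-posed convection--diffusion--reaction problems with Dirichlet conditions and bounded measurable coefficients, in two or more dimensions, we prove that such a norm exists on fine meshes if and only if the equation obeys the maximum principle. In that case one mesh-independent norm serves all meshes. For diffusion of arbitrary contrast it is explicit and gives a computable quadratic loss that bounds the error with constant one. On a fixed mesh, the only obstructions are vector-valued solutions of the homogeneous adjoint problem that are rotated across the facets.
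\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Motivation}
When a surrogate for a parametric partial differential equation is trained on residuals, the loss is the main source of information about its accuracy. One therefore wants a loss that is \emph{variationally correct}, that is, equivalent to the squared error \cite{BDO}. For a first-order system $A\x=F$ there is an ideal choice. If conforming test functions $y$ are measured in the \emph{optimal test norm} $\|A^*y\|_{L_2}$, the dual norm of the residual equals the $L_2$ error. Its evaluation, however, needs a global solve.

DPG methods avoid that solve by breaking the test space and adding interface unknowns. On broken functions $\|A^*y\|_{L_2}$ has a kernel. Cort\'es Castillo, Dahmen and Gopalakrishnan \cite{CDG} therefore build their losses for high-contrast diffusion on the scaled graph norm
\begin{equation}\label{eq:scaled}
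 \|y\|_{\Y,s}^2=\sum_K\Big(\|A^*y\|_{L_2(K)}^2+s^{-2}\|y\|_{L_2(K)}^2\Big).
\end{equation}
Their equivalence constants tend to one as $s/\|A^{-1}\|\to\infty$, but the interface error then carries the growing weight $s^2$.

\subsection{Is the Perturbation Necessary?}
In \cite{CDG} the departure from the optimal test norm is regarded as the price of localization. Yet localization only requires a positive definite form on each element. Whatever is added on one element could, for conforming functions, be cancelled by its neighbors. This leads to our question.
\begin{quote}
Is there an element-wise norm on the broken test space that \emph{equals} the optimal test norm on conforming functions?
\end{quote}
With such a norm, minimizing the loss over the interface variables leaves exactly the loss of supervised $L_2$ regression on the unknown solution (Proposition~\ref{prop:sharp}).

\subsection{Related Works}
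Optimal test norms go back to \cite{Zit,DHSW}, and the norms \eqref{eq:scaled} were studied in \cite{GMO,Acta}. The optimal norm is commonly described as not localizable, see e.g.\ \cite{VKD}. That description refers to the kernel of $A^*$ on an element, or to the jump terms used to remove it. We know of no work that examines other element-wise extensions. Recent work extends DPG losses to nonlinear problems \cite{CDG2,CDG3} and designs least-squares losses that are robust in energy norms \cite{Duq}. Li \cite{Li} rules out contrast-robust, locally computable energy-norm estimators for conforming methods. His estimators see only nearby data. Our element forms may depend on the whole problem, and our obstruction is present for constant coefficients.

Guaranteed majorants with auxiliary variables are classical \cite{Repin}. They usually involve a Friedrichs constant and, once made quadratic, a Young parameter that must degenerate for the bound to become exact. Exact quadratic identities in energy norms are known for coercive problems with a positive zero-order term \cite{AP}. The identity we obtain is for the unweighted $L_2$ norm and needs neither a zero-order term nor coercivity.

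We borrow several ideas. Adding a divergence to make an integrand positive is an old device; see \cite{CBFG} for a modern account with sharpness results. Lemma~\ref{lem:hersch} is a rough-coefficient version of Hersch's eigenvalue bound \cite{Hersch}, proved by duality in the manner of \cite{DV}. The multiplier in Section~\ref{sec:mp} imitates the diagonal scaling of $M$-matrices \cite{BP}. For matrices, splitting into local positive parts is governed by chordality \cite{AHMR}. Our passage from a separating functional to orthogonal operators follows the pattern of noncommutative sum-of-squares theorems \cite{McC}. Finally, Aharonov--Bohm fluxes are known to improve coercivity \cite{LW}, and Lemma~\ref{lem:strong} is a mesh version of that effect.

\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:main}, says that on fine meshes the answer is yes \emph{if and only if the maximum principle holds}. Thus the optimal test norm can be localized exactly for diffusion with any bounded convection, but not for a resolved Dirichlet Helmholtz problem above the first eigenvalue. Theorem~\ref{thm:twist} gives a necessary and sufficient condition on each individual mesh.

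For the diffusion model of \cite{CDG}, Theorem~\ref{thm:diffusion} replaces \eqref{eq:scaled}, for every finite $s$, by an explicit exact norm. It comes with a computable loss that is a guaranteed and attainable upper bound for the error, and needs no Fortin operator and no local solves. Its stability constant is certified by a pointwise inequality, and such certificates come arbitrarily close to the true value of $\|A^{-1}\|$.

\subsection{Layout of the Paper}
Section~\ref{sec:model} sets up the problem and states the main theorem. Section~\ref{sec:shift} constructs the norms and losses and treats diffusion. Section~\ref{sec:mp} shows that the maximum principle is sufficient. Section~\ref{sec:twist} identifies the obstruction on a fixed mesh, and Section~\ref{sec:nec} shows that it appears whenever the maximum principle fails.

\section{The model problem and exact test norms}\label{sec:model}

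\subsection{The first-order system}
Let $\om\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polyhedron. All functions are real, and $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2$. Let $\alpha,\gamma\in L_\infty(\om)$ and $b\in L_\infty(\om)^d$. The essential bounds of $\alpha$ are $\amin>0$ and $\amax$. The operators
\[
 A(q,u)=(\alpha q+\nabla u+bu,\ \div q+\gamma u),\qquad
 A^*(\tau,\nu)=(\alpha\tau-\nabla\nu,\ -\div\tau+b\cdot\tau+\gamma\nu),
\]
both with domain $\Yc=H(\div)\times\Ho$, are adjoint to each other in $L_2(\om)^{d+1}$. We assume throughout that $A$ is bijective, and we write $c_\alpha$ for the $L_2$ operator norm of $A^{-1}$. Let $\x=(q,u)$ solve $A\x=F=(0,f)$, so that
\[
 -\div\big(\alpha^{-1}(\nabla u+bu)\big)+\gamma u=f\ \text{ in }\om,\qquad u=0\ \text{ on }\partial\om .
\]
The model of \cite{CDG} is the case $b=0$, $\gamma=0$. The \emph{maximum principle} is said to hold if $f\ge0$ implies $u\ge0$ for all $f\in L_2(\om)$.

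\subsection{Localizable norms and their losses}
A mesh is a conforming simplicial partition of $\om$ with maximal diameter $h$. The coefficients need not be aligned with it. The broken test space is $\Y=\prod_K\Y(K)$ with $\Y(K)=H(\div,K)\times H^1(K)$. Derivatives of broken functions are taken element by element.

A prediction is a pair $w=(w_0,\hat w)$, where $w_0\in L_2(\om)^{d+1}$ and $\hat w$ consists of the traces on element boundaries of some $z\in\Yc$. In practice $z$ is the finite element extension of $\hat w$. The interface term of the ultraweak form is $(Az,y)-(z,A^*y)$, so the DPG residual is
\begin{equation}\label{eq:res}
 \res_w(y)=(F-Az,y)+(z-w_0,A^*y),\qquad y\in\Y .
\end{equation}

\begin{definition}
A (squared) \emph{localizable test norm} is a sum $Q(y)=\sum_KQ_K(y|_K)$ of bounded coercive quadratic forms $Q_K$ on $\Y(K)$. Its loss function is
\[
 \hL_Q(w)=\sup_{0\ne y\in\Y}\frac{\res_w(y)^2}{Q(y)} .
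\]
We call $Q$ an \emph{exact test norm} if moreover $Q(y)=\|A^*y\|^2$ for all $y\in\Yc$.
\end{definition}

The forms $Q_K$ may depend in any way on the mesh and the coefficients, and need not be integrals. The loss generated by \eqref{eq:scaled} is denoted by $\hL_s$.

\begin{proposition}\label{prop:sharp}
A localizable test norm $Q$ is exact if and only if
\begin{equation}\label{eq:sharp}
 \min_{\hat w}\hL_Q(w_0,\hat w)=\|\x-w_0\|^2\qquad\text{for all }w_0 .
\end{equation}
\end{proposition}

\begin{proof}
Every functional on $\Y$ has the form $(g,y)-(z,A^*y)$ with $g,z\in L_2(\om)^{d+1}$. It vanishes on $\Yc$ exactly when $z\in\Yc$ and $g=Az$. So the interface terms fill the annihilator of $\Yc$. The distance of a functional from this annihilator is attained and equals the norm of its restriction to $\Yc$. Hence
\[
 \min_{\hat w}\hL_Q(w_0,\hat w)=\sup_{0\ne y\in\Yc}\frac{(\x-w_0,A^*y)^2}{Q(y)} .
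\]
Since $A^*$ is bijective, \eqref{eq:sharp} says that $Q^{1/2}$ and $\|A^*\cdot\|$ induce the same norm on the dual of $\Yc$. This holds exactly when they agree on $\Yc$.
\end{proof}

\begin{remark}
A different route to the $L_2$ error is proposed in \cite{CDG}, through the combination $\hL_{s_1,s_2}=(s_2^2\hL_{s_1}-s_1^2\hL_{s_2})/(s_2^2-s_1^2)$. This functional does not control the error. Let $\hat\x$ be the trace of $\x$ and $E$ the minimal extension of \cite{CDG}. For any $\hat w$, put $w_0=\x-E(\hat\x-\hat w)$. Then \cite[Theorem 6.1(2)]{CDG} gives $\hL_s(w)=s^2\|AE(\hat\x-\hat w)\|^2$ for all $s$. So $\hL_{s_1,s_2}(w)=0$, while $\|\x-w_0\|$ can be arbitrarily large. The limit in \cite[Theorem 6.1(5)]{CDG} overlooks that factors $1+O(1/s)$ multiply losses of size $s^2$.
\end{remark}

\subsection{The main result}

\begin{theorem}\label{thm:main}
The following statements are equivalent.
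\begin{enumerate}
\item The maximum principle holds.
\item There are bounded measurable $(d+1)\times(d+1)$ matrix fields $S$ and $W$ on $\om$, with $W$ symmetric and uniformly positive definite, such that
\begin{equation}\label{eq:shift}
 \|A^*y\|^2=\|A^*y-Sy\|^2+(Wy,y)\qquad\text{for all }y\in\Yc .
\end{equation}
\item Every mesh admits an exact test norm.
\item There is a uniformly shape-regular sequence of meshes with $h\to0$, each of which admits an exact test norm.
\end{enumerate}
Moreover, if $b=0$ and the maximum principle fails, then no mesh with $h^2\amax\|\gamma\|_{L_\infty}\le c$ admits an exact test norm. Here $c>0$ depends only on $d$ and the shape regularity.
\end{theorem}

We call the right-hand side of \eqref{eq:shift} a \emph{shifted graph norm}. Its restriction to any element is bounded and coercive, so (2) implies (3), and clearly (3) implies (4). The remaining assertions are proved in Sections~\ref{sec:mp} and~\ref{sec:nec}.

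\begin{example}
If $\gamma\ge0$, the maximum principle holds for every bounded $b$ (apply \cite[Theorem 8.1]{GT} to the adjoint equation). Exact test norms then exist even if the usual weak form is not coercive. For $-\Delta u-k^2u=f$, with $k^2$ not an eigenvalue and $k^2h^2\le c$, they exist if and only if $k^2$ lies below the first Dirichlet eigenvalue.
\end{example}

\section{Shifted graph norms and their loss functions}\label{sec:shift}

\subsection{A computable loss function}
Given $S$ and $W$ as in Theorem~\ref{thm:main}(2), write $\|g\|_{W^{-1}}^2=(W^{-1}g,g)$ and define
\begin{equation}\label{eq:loss}
 \cL(w_0,z)=\|z-w_0\|^2+\|F-Az+S^\top(z-w_0)\|_{W^{-1}}^2,\qquad z\in\Yc .
\end{equation}
This is an integral of known quantities.

\begin{proposition}\label{prop:identity}
Let $Q$ be the shifted graph norm, and let $\hat w$ be the trace of $z$. Then
\begin{equation}\label{eq:chain}
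 \|\x-w_0\|^2\le\hL_Q(w_0,\hat w)\le\cL(w_0,z).
\end{equation}
Moreover, for each $w_0$ there is a $z_*\in\Yc$ such that, for all $z\in\Yc$,
\begin{equation}\label{eq:identity}
 \cL(w_0,z)=\|\x-w_0\|^2+\|z-z_*\|^2+\|(A-S^\top)(z-z_*)\|_{W^{-1}}^2 .
\end{equation}
\end{proposition}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:sharp}. For the second, rewrite \eqref{eq:res} as $(z-w_0,A^*y-Sy)+(F-Az+S^\top(z-w_0),y)$ and use the Cauchy--Schwarz inequality.

Let $y_*\in\Yc$ solve $A^*y_*=\x-w_0$. Polarizing \eqref{eq:shift} gives
\[
 (Sy_*,A^*y)=\big(Wy_*-S^\top(A^*y_*-Sy_*),\,y\big),\qquad y\in\Yc .
\]
Hence $Sy_*\in\Yc$ and $ASy_*=Wy_*-S^\top(A^*y_*-Sy_*)$. For $z_*=\x-Sy_*$ we obtain
\[
 z_*-w_0=A^*y_*-Sy_*,\qquad F-Az_*+S^\top(z_*-w_0)=Wy_* .
\]
So $\cL(w_0,z_*)=Q(y_*)=\|\x-w_0\|^2$. In the expansion of $\cL(w_0,z_*+\delta)$ for $\delta\in\Yc$, the linear term is $2(\delta,A^*y_*-Sy_*)-2((A-S^\top)\delta,y_*)=0$. This proves \eqref{eq:identity}.
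\end{proof}

\subsection{Construction of the shift}
Let $\mathcal B$ be the space of bounded vector fields on $\om$ with bounded divergence. For a Lipschitz function $\psi$ and $\beta\in\mathcal B$, define a matrix field $T$ and symmetric matrix fields $G$ and $W_t$, acting on $y=(\tau,\nu)$, by
\begin{equation}\label{eq:TG}
\begin{gathered}
 Ty=(\psi\tau+2\nu\beta,\ \psi\nu),\qquad W_t=2tG-t^2T^\top T,\\
 y\cdot Gy=\psi\alpha|\tau|^2+\nu\,\tau\cdot(\nabla\psi+\psi b+2\alpha\beta)+(\psi\gamma+\div\beta)\nu^2 .
\end{gathered}
\end{equation}
The product rule gives $\div(\psi\nu\tau+\nu^2\beta)=y\cdot Gy-A^*y\cdot Ty$. Therefore, pointwise,
\begin{equation}\label{eq:pointwise}
 |A^*y-tTy|^2+y\cdot W_ty=|A^*y|^2+2t\div(\psi\nu\tau+\nu^2\beta).
\end{equation}
For $y\in\Yc$ the divergence has zero integral. Thus \eqref{eq:shift} holds with $S=tT$ and $W=W_t$, and it remains to make $W_t$ positive. The next lemma supplies $\beta$.

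\begin{lemma}\label{lem:hersch}
Let $p,\zeta\in L_\infty(\om)$ and $\xi\in L_\infty(\om)^d$, with $p$ uniformly positive, and let
\[
 \lambda<\inf\Big\{\int_\om p|\nabla\nu|^2+2\nu\,\xi\cdot\nabla\nu+\zeta\nu^2:\ \nu\in\Ho,\ \|\nu\|=1\Big\}.
\]
Then some $\beta\in\mathcal B$ satisfies $J(\beta):=\zeta+\div\beta-|\xi+\beta|^2/p\ge\lambda$ almost everywhere. If $p,\xi,\zeta$ are continuous outside a closed null set, one can take $\beta\in C_c^\infty(\R^d)^d$.
\end{lemma}

\begin{proof}
Suppose there is no such $\beta$. As $J$ is pointwise concave, the functions in $L_\infty(\om)$ lying below some $J(\beta)$ form a convex set. It misses the open convex set of functions with essential infimum above $\lambda$. Separation gives a positive functional $\rho$ on $L_\infty(\om)$ with $\rho(1)=1$ and
\begin{equation}\label{eq:sep}
 \rho(J(\beta))\le\lambda\qquad\text{for all }\beta .
\end{equation}
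By homogeneity, $|\rho(\div\beta)|\le C\|\beta\|_{L_\infty}$. Taking for $\beta$ the gradient of the Newton potential of $g\in L_\infty(\om)$, we get $|\rho(g)|\le C\|g\|_{L_{d+1}}$. So $\rho$ is integration against a probability density. We call the density $\rho$ as well and extend it by zero.

By \eqref{eq:sep}, $\int\rho\div\beta\le C+C\int\rho|\beta|^2$ for all $\beta\in C_c^\infty(\R^d)^d$. By scaling and the Riesz theorem, $\nabla\rho=2\rho\sigma$ in $\R^d$ for some $\sigma\in L_2(\rho\,dx)^d$. It follows that $\nu=\sqrt\rho$ lies in $H^1(\R^d)$, with $\nabla\nu=\nu\sigma$, and hence in $\Ho$. Now \eqref{eq:sep} reads
\[
 \int\big(\zeta-2\sigma\cdot\beta-|\xi+\beta|^2/p\big)\rho\le\lambda .
\]
By density we may insert $\beta=-\xi-p\sigma$. This gives $\int p|\nabla\nu|^2+2\nu\,\xi\cdot\nabla\nu+\zeta\nu^2\le\lambda$, a contradiction.

For the last assertion, separate using smooth $\beta$ only. The restriction of $\rho$ to $C(\bar\om)$ is then a measure whose gradient is a finite measure, so it has a density. Squeezing $J(\beta)$ between continuous functions shows that $\rho(J(\beta))$ is the integral against this density. The rest is unchanged.
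\end{proof}

\subsection{Diffusion with arbitrary contrast}
In this subsection $b=0$, $\gamma=0$ and $\psi=1$. A \emph{certificate} is a pair $(m,\beta)\in\R\times\mathcal B$ with
\begin{equation}\label{eq:cert}
 0<m\le\amin,\qquad \div\beta-(\alpha+m)|\beta|^2\ge m\quad\text{a.e. in }\om .
\end{equation}
If $\om$ lies in the ball of radius $\varrho$ about $x_0$, then
\begin{equation}\label{eq:explicit}
 \beta=\frac{d\,(x-x_0)}{4\amax\varrho^2},\qquad m=\min\Big\{\amin,\ \frac{d^2}{8\amax\varrho^2}\Big\}
\end{equation}
is a certificate, since $\div\beta-2\amax|\beta|^2\ge m$. Given any certificate and any $s>0$, set
\[
 \theta=(1+m^2s^2)^{-1},\qquad S=\theta mT,\qquad W=W_{\theta m},
\]
and let $Q$ and $\cL$ be the corresponding shifted graph norm and loss \eqref{eq:loss}.

\begin{theorem}\label{thm:diffusion}
For every $\alpha$, every certificate and every mesh, the following hold.
\begin{enumerate}
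\item $W\ge\theta m^2I$. Hence $Q$ is exact, and \eqref{eq:sharp}, \eqref{eq:chain} and \eqref{eq:identity} hold.
\item $\hL_Q(w)\le\big(1+(ms)^{-2}\big)\hL_s(w)$ for all predictions $w$.
\item Let $s=1/m$ and $\eta=\|A(\x-z)\|_{W^{-1}}$. Then
\[
 \tfrac13\big(\|\x-w_0\|^2+\eta^2\big)\le\cL(w_0,z)\le7\big(\|\x-w_0\|^2+\eta^2\big).
\]
For the certificate \eqref{eq:explicit} and $(r_1,r_2)=A(\x-z)$, we also have
\[
 \eta^2\le4s\|\alpha^{-1/2}r_1\|^2+2s^2\|r_2\|^2 .
\]
\item Every certificate has $m\le1/c_\alpha$. Conversely, every $m\in(0,1/c_\alpha)$ is part of a certificate. If $\alpha$ is continuous outside a closed null set, its $\beta$ can be taken in the lowest order Raviart--Thomas space of any sufficiently fine mesh from a shape-regular family.
\end{enumerate}
\end{theorem}

We first compare these statements with \cite{CDG}. By the proof of Proposition~\ref{prop:sharp}, the smallest multiple of $\hL_s$ that always bounds $\|\x-w_0\|^2$ is $(1+c_\alpha^2/s^2)\hL_s$. Items (2) and (4) show that, as the certificate approaches optimality, the exact loss is no larger than that multiple. Item (3) gives variational correctness with absolute constants for a computable loss. In it the constitutive residual $r_1$ has weight at most $4s/\alpha(x)\le4s^2\amin/\alpha(x)$, compared with $s^2$ in \cite{CDG}.

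By item (4), $\beta$ can be optimized, or produced by a network, without putting the guarantee at risk. If $\alpha$ is constant on elements and $\beta$ is a lowest order Raviart--Thomas field, \eqref{eq:cert} only has to be checked at the vertices of each element.

Two limitations remain. The interface term $\eta$ depends on $\alpha$. Also, $z_*$ is in general not a finite element function, so for discrete $z$ the loss exceeds the error by the last two terms of \eqref{eq:identity}.

\begin{proof}[Proof of Theorem~\ref{thm:diffusion}]
\emph{Proof of item (1):} Expanding \eqref{eq:TG}, we find
\[
 y\cdot W_my-m^2|y|^2=2m\Big[(\alpha-m)|\tau+\nu\beta|^2+\big(\div\beta-(\alpha+m)|\beta|^2-m\big)\nu^2\Big]\ge0 .
\]
The claim follows because $W_{\theta m}=\theta W_m+\theta(1-\theta)m^2T^\top T$.

\emph{Proof of item (2):} The expression \eqref{eq:pointwise} is affine in $t$. It equals $|A^*y|^2$ at $t=0$ and is at least $m^2|y|^2$ at $t=m$. So for all $y\in\Y$,
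\[
 Q(y)\ge(1-\theta)\|A^*y\|^2+\theta m^2\|y\|^2=\big(1+(ms)^{-2}\big)^{-1}\|y\|_{\Y,s}^2 .
\]

\emph{Proof of item (3):} Here $\theta=\frac12$ and $W=\frac12W_m+S^\top S\ge S^\top S$. Hence $\|S^\top g\|_{W^{-1}}\le\|g\|$ for all $g$. The triangle inequality gives $\eta^2\le2\cL(w_0,z)$, which with \eqref{eq:chain} proves the lower bound. By \eqref{eq:chain} again, $\|\x-z\|^2\le\cL(z,z)=\eta^2$. With $e=\|\x-w_0\|$ we get $\|z-w_0\|\le e+\eta$, and so
\[
 \cL(w_0,z)\le(e+\eta)^2+(e+2\eta)^2\le7(e^2+\eta^2).
\]
Next, $W=\frac m2G+\frac14W_m\ge\frac m2G$. For the certificate \eqref{eq:explicit},
\[
 y\cdot Gy\ge\alpha|\tau+\nu\beta|^2+(\alpha|\beta|^2+m)\nu^2\ge\tfrac12\alpha|\tau|^2+m\nu^2,
\]
and the bound on $\eta$ follows.

\emph{Proof of item (4):} Integrating \eqref{eq:pointwise} with $t=m$ gives $\|A^*y\|\ge m\|y\|$ on $\Yc$. So $m\le1/c_\alpha$.

Conversely, let $0<m<1/c_\alpha$. Testing with $y=(\tau,0)$, where $\tau$ is smooth, divergence-free and concentrates at a Lebesgue point of $\alpha^2$, shows that $1/c_\alpha\le\amin$. Let $\Lambda(\mu)$ be the first Dirichlet eigenvalue of $-\div((\alpha+\mu)^{-1}\nabla\,\cdot\,)$. It is continuous in $\mu\ge0$, and $\Lambda(0)>0$. If $\Lambda(m)\le m$, then $\Lambda(\mu)=\mu$ for some $\mu\in(0,m]$. For an eigenfunction $\nu$ and $\tau=\nabla\nu/(\alpha+\mu)$ we would have $A^*(\tau,\nu)=\mu(-\tau,\nu)$, so $1/c_\alpha\le\mu\le m$, which is false. Hence $\Lambda(m)>m$.

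Now apply Lemma~\ref{lem:hersch} with $p=(\alpha+m)^{-1}$, $\xi=0$, $\zeta=0$ and $m<\lambda<\Lambda(m)$. If $\beta$ is smooth, its Raviart--Thomas interpolants and their divergences converge uniformly. They therefore satisfy \eqref{eq:cert} for small $h$.
\end{proof}

\section{Sufficiency of the maximum principle}\label{sec:mp}

\subsection{Resolvents and principal eigenvalues}
Extend the coefficients to $\R^d$ by $\alpha=\amin$, $b=0$, $\gamma=0$, and let
\[
 a(\nu,v)=\int\alpha^{-1}\nabla\nu\cdot(\nabla v+bv)+\gamma\nu v .
\]
Then $A^*(\tau,\nu)=(0,g)$ means that $\tau=\nabla\nu/\alpha$ and $a(\nu,v)=(g,v)$ for all $v\in\Ho$. Put $\omega=1+\|\gamma\|_{L_\infty}+\|b\|_{L_\infty}^2/(2\amin)$. Estimating the integrand pointwise gives
\begin{equation}\label{eq:garding}
 a(v,v)+\omega\|v\|^2\ge(2\amax)^{-1}\|\nabla v\|^2+\|v\|^2 .
\end{equation}
For an open subset $D$ of a fixed large ball, let $R_Dg\in\Ho(D)$ be the solution $\nu$ of
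\begin{equation}\label{eq:resolvent}
 a(\nu,v)+\omega(\nu,v)=\omega(g,v)\qquad\text{for all }v\in\Ho(D),
\end{equation}
extended by zero. Let $r(D)$ be the spectral radius of $R_D$ in $L_2$. Call $D$ \emph{stable} if every function in $H^1(\R^d)$ that vanishes a.e.\ outside $D$ belongs to $\Ho(D)$. Lipschitz domains are stable. We use three standard facts.

\begin{enumerate}
\item[(R1)] $R_D$ is compact, preserves nonnegativity, and increases with $D$ on nonnegative functions.
\item[(R2)] If $D$ is connected, $R_D$ maps nonzero nonnegative functions on $D$ to functions that are locally bounded away from zero in $D$ \cite[Theorem 8.18]{GT}. Hence $r(D)>0$ is an algebraically simple eigenvalue of $R_D$ and of its adjoint, with positive eigenfunctions \cite{dP}, \cite[Section V.5]{Sch}.
\item[(R3)] $R_{D_j}\to R_D$ in norm, and so $r(D_j)\to r(D)$, in two cases: if $D_j$ increases to $D$, or if $D$ is stable, $D_j\supset D$ and $|D_j\setminus D|\to0$.
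\end{enumerate}

We recall the argument for (R3), since we shall reuse it. Operators $R_j$ converge in norm to a compact operator $R$ provided that, along every subsequence,
\begin{equation}\label{eq:criterion}
 g_j\rightharpoonup g\quad\text{implies}\quad R_jg_j\to Rg .
\end{equation}
In (R3) the functions $R_{D_j}g_j$ are bounded in $H^1$. Their weak limit points lie in $\Ho(D)$ and satisfy \eqref{eq:resolvent} for $v\in C_c^\infty(D)$. So Rellich's theorem gives \eqref{eq:criterion}.

Since $A^*$ is injective, (R2) shows that $r(\om)\ne1$. The state $u$ satisfies $u=R_\om^*(u+f/\omega)$. If $r(\om)<1$, the Neumann series gives the maximum principle. If $r(\om)>1$, the negative of the positive eigenfunction of $R_\om^*$ violates it. Thus the maximum principle is equivalent to $r(\om)<1$.

\subsection{Proof that (1) implies (2) in Theorem~\ref{thm:main}}
We need the following consequence of Adams' trace inequality \cite[Section 1.4.1]{Maz}, used with the exponents $2d/(d+\mu)$ and $2$. If $0<\mu<1$, $V\ge0$, and $\int_{B_r\cap\om}V\le Nr^{d-2+\mu}$ for all balls $B_r$ of radius $r$, then
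\begin{equation}\label{eq:adams}
 \int_\om Vv^2\le C(\om,\mu)\,N\,\|\nabla v\|^2,\qquad v\in\Ho .
\end{equation}

\emph{Step 1: a rough multiplier.} By (R3), a small connected neighborhood $\om'$ of $\bar\om$ has $r(\om')<1$. Let $\phi,\phi^*\in\Ho(\om')$ solve $a(\phi,v)=(1,v)$ and $a(v,\phi^*)=(1,v)$ for all $v\in\Ho(\om')$. By the Neumann series and the weak Harnack inequality, both are bounded away from zero near $\bar\om$. Both are locally H\"older continuous with some exponent $\mu\in(0,1)$ \cite[Theorem 8.24]{GT}. Caccioppoli's inequality then gives
\begin{equation}\label{eq:morrey}
 \int_{B_r}|\nabla\phi|^2+|\nabla\phi^*|^2\le Cr^{d-2+2\mu}
\end{equation}
for small balls near $\bar\om$.

Put $\psi_0=\phi^*/\phi$. For $\nu\in C_c^\infty(\om)$ and $v=\nu/\phi$, the product rule gives
\[
 a(\nu,\psi_0\nu)=a(\phi v,\phi^*v)=\int\alpha^{-1}\phi\phi^*|\nabla v|^2+\tfrac12a(\phi,\phi^*v^2)+\tfrac12a(\phi v^2,\phi^*).
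\]
The last two terms are nonnegative. By \eqref{eq:adams} with $V=|\nabla\phi|^2$, we have $\|\nabla\nu\|\le C\|\nabla v\|$. Hence $a(\nu,\psi_0\nu)\ge c_0\|\nabla\nu\|^2$ with $c_0>0$.

\emph{Step 2: a smooth multiplier.} The mollifications $\psi_\varepsilon$ of $\psi_0$ converge to it uniformly on $\bar\om$ and in $H^1(\om)$. The bound \eqref{eq:morrey} carries over to $\psi_0$ and, uniformly, to $\psi_\varepsilon$. So $V_\varepsilon=|\nabla(\psi_0-\psi_\varepsilon)|^2$ satisfies
\[
 \int_{B_r\cap\om}V_\varepsilon\le\min\big\{Cr^{d-2+2\mu},\ \|V_\varepsilon\|_{L_1(\om)}\big\}\le N_\varepsilon r^{d-2+\mu}\quad\text{with }N_\varepsilon\to0 .
\]
By \eqref{eq:adams}, multiplication by $\psi_0-\psi_\varepsilon$ tends to zero in the operator norm on $\Ho$. For small $\varepsilon$, the smooth, uniformly positive function $\psi=\psi_\varepsilon$ thus satisfies $a(\nu,\psi\nu)\ge\frac12c_0\|\nabla\nu\|^2$ on $\Ho$.

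\emph{Step 3: pointwise positivity.} The form $a(\nu,\psi\nu)$ is the one in Lemma~\ref{lem:hersch} with $p=\psi/\alpha$, $\xi=(\nabla\psi+\psi b)/(2\alpha)$ and $\zeta=\psi\gamma$. So there is a $\beta\in\mathcal B$ with $J(\beta)\ge\lambda>0$. By \eqref{eq:TG},
\[
 y\cdot Gy=p\,\big|\alpha\tau+\nu(\xi+\beta)/p\big|^2+J(\beta)\nu^2 .
\]
Thus $G$ is uniformly positive definite, and so is $W_t$ for small $t>0$. Integrating \eqref{eq:pointwise} proves (2). \qed

\section{The obstruction on a fixed mesh}\label{sec:twist}

\subsection{Twisted test functions}
A \emph{twist} $U$ consists of a real separable Hilbert space $\HH$ and, for each pair of elements sharing a facet, orthogonal operators $U_{K'K}=U_{KK'}^{-1}$ on $\HH$. Differential operators act on $\HH$-valued functions componentwise, and bilinear forms are summed over the components in an orthonormal basis. Let $V_U$ be the space of element-wise $H^1$ functions $\nu$ with values in $\HH$ such that
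\[
 \nu|_{K'}=U_{K'K}\,\nu|_K\ \text{ on each interior facet }K\cap K',\qquad \nu=0\ \text{ on }\partial\om .
\]
Let $\Sigma_U$ be the space of element-wise $H(\div)$ fields $\tau$ with values in $\HH^d$ such that
\begin{equation}\label{eq:Sigma}
 (\tau,\nabla v)+(\div\tau,v)=0\qquad\text{for all }v\in V_U .
\end{equation}

\begin{definition}
A \emph{twisted mode} is a nonzero $y\in\Sigma_U\times V_U$ with $A^*y=0$, for some twist $U$. Equivalently, $y=(\nabla\nu/\alpha,\nu)$, where $0\ne\nu\in V_U$ and $a(\nu,v)=0$ for all $v\in V_U$.
\end{definition}

We call a function \emph{elementary} for a facet $\Gamma$ if it is supported in the elements containing $\Gamma$ and vanishes near all other facets. An elementary member of $\Sigma_U\times V_U$ becomes conforming if we rotate its values on one of these elements, and we may choose which one. We call this \emph{untwisting}. Faces of dimension $d-2$ are called \emph{ridges}.

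\begin{lemma}\label{lem:dense}
Finite sums of elementary functions are dense in $V_U$ and in $\Sigma_U$.
\end{lemma}

\begin{proof}
The truncations $\nu\min\{1,j/|\nu|\}$ show that bounded functions are dense in $V_U$. The ridges have codimension two. So there are Lipschitz cutoffs $0\le\chi_j\le1$, vanishing near all ridges, with $\chi_j\to1$ a.e.\ and $\|\nabla\chi_j\|\to0$. For bounded $\nu$ we get $\chi_j\nu\to\nu$ in $V_U$. Away from the ridges the facets are disjoint, so a smooth partition of unity splits $\chi_j\nu$ into elementary functions.

Now let $\sigma\in\Sigma_U$ be orthogonal, in the broken $H(\div)$ inner product, to all elementary members of $\Sigma_U$. Put $v=\div\sigma$. Testing with smooth fields supported inside an element gives $\nabla v=\sigma$ there. Next test with a smooth field that crosses one facet, multiplied by $U_{K'K}$ on $K'$ if the facet is interior. This gives the matching and boundary conditions for $v$, so $v\in V_U$. Then \eqref{eq:Sigma} yields $\|\sigma\|^2+\|v\|^2=0$.
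\end{proof}

\subsection{An alternative}

\begin{theorem}\label{thm:twist}
A mesh admits an exact test norm if and only if it carries no twisted mode.
\end{theorem}

The reason is that a quadratic form on one element cannot detect a rotation of the components. An exact test norm therefore proves uniqueness for all twisted problems at once.

\begin{proof}
\emph{An exact norm excludes twisted modes.} Let $Q$ be exact, and let $N_K$ be the symmetric bilinear form of $Q_K-\|A^*\cdot\|_{L_2(K)}^2$. Then $N=\sum_KN_K$ vanishes on pairs of conforming functions, also $\HH$-valued ones. Moreover, $N_K(y,y')$ does not change if the same orthogonal operator of $\HH$ is applied to both arguments.

Let $y,y'\in\Sigma_U\times V_U$ be elementary for facets $\Gamma,\Gamma'$. We claim that $N(y,y')=0$. If $\Gamma=\Gamma'$, untwist both functions on the same element; this does not change $N(y,y')$. If $\Gamma\ne\Gamma'$, at most one element $K$ contains both facets, and only it can contribute. Untwist each function while keeping its values on $K$; again $N(y,y')$ is unchanged. In both cases the untwisted functions are conforming, which proves the claim. By Lemma~\ref{lem:dense},
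\[
 Q(y)=\|A^*y\|^2\qquad\text{for all }y\in\Sigma_U\times V_U .
\]
Since $Q$ is coercive, $A^*y=0$ forces $y=0$.

\emph{Without an exact norm there is a twisted mode.} In \eqref{eq:TG} take $\psi=1$, $\beta=0$ and $t=\amin$. Let $Q_0(y)=\|A^*y-ty\|^2+(W_ty,y)$ on $\Y$. By \eqref{eq:pointwise}, $Q_0=\|A^*\cdot\|^2$ on $\Yc$. The $\tau$-block of $W_t$ is at least $t^2I$. So, for large $C$, the form $Q_0(y)+C\|\nu\|^2$ defines an equivalent inner product on $\Y$. We use it to identify quadratic forms with self-adjoint operators. Let $\mathsf C$ represent $C\|\nu\|^2$ and let $\mathsf P$ represent $\|A^*y\|^2$. Then $\mathsf C$ is compact, $\mathsf P\ge0$, and $\mathsf I-\mathsf C$ represents $Q_0$.

For a facet $\Gamma$ with a fixed normal $n$, an element $K\supset\Gamma$, and smooth $\varphi,\chi$ compactly supported in the relative interior of $\Gamma$, put
\[
 \ell_K(y)=\int_\Gamma\nu|_K\,\varphi+\langle\tau|_K\cdot n,\chi\rangle .
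\]
Let $\mathcal N$ be the span of the forms $\ell_K^2-\ell_{K'}^2$ for interior facets $K\cap K'$, and of the forms $\ell_K^2$ with $\chi=0$ for boundary facets. All members of $\mathcal N$ have finite rank, are sums of element forms, and vanish on $\Yc$.

If $\mathsf I-\mathsf C+M\mathsf P+\mathsf N$ were coercive for some $M\ge0$ and $\mathsf N\in\mathcal N$, dividing by $1+M$ would give an exact test norm. So, by assumption,
\[
 \inf_{M,\mathsf N}\ \sup_\rho\ \Tr\big(\rho(\mathsf C-M\mathsf P-\mathsf N)\big)\ge1,
\]
where $\rho$ ranges over the nonnegative operators on $\Y$ of trace at most one. This set is convex and weak-$*$ compact in the dual of the compact operators. The expression is affine in each argument. It is upper semicontinuous in $\rho$, because $\mathsf C$ and $\mathsf N$ are compact and $\Tr(\rho\mathsf P)$ is a supremum of continuous functions. The minimax theorem \cite{Sion} gives one $\rho$ for which the expression is at least one for all $M$ and $\mathsf N$. Hence
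\[
 \Tr(\rho\mathsf C)\ge1,\qquad\Tr(\rho\mathsf P)=0,\qquad\Tr(\rho\mathsf N)=0\ \text{ for all }\mathsf N\in\mathcal N .
\]

Write $\rho=\sum_iy_i\otimes y_i$. Regard $y=(\tau,\nu)=(y_i)_i$ as a function with values in the first summand of $\HH=\ell_2\oplus\ell_2$. Then $y\ne0$, $A^*y=0$, and $\nu=0$ on $\partial\om$. On each interior facet, $|\ell_K(y)|=|\ell_{K'}(y)|$ for all $(\varphi,\chi)$. So $\ell_K(y)\mapsto\ell_{K'}(y)$ is a well-defined linear isometry between subspaces of the first summand. Both subspaces have infinite-dimensional orthogonal complements in $\HH$, so it extends to an orthogonal operator $U_{K'K}$.

Taking $\chi=0$ shows that $\nu\in V_U$. Taking $\varphi=0$ shows that \eqref{eq:Sigma} holds for elementary $v$ that are smooth after untwisting. By mollification and Lemma~\ref{lem:dense}, $\tau\in\Sigma_U$. Thus $y$ is a twisted mode.
\end{proof}

\begin{remark}
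If the adjacency graph of the elements is a tree, every twist can be undone globally, and an exact test norm exists for every well-posed problem. This covers triangulations of a simple polygon without interior vertices. So the restriction to fine meshes in Theorem~\ref{thm:main}(4) is needed.
\end{remark}

\begin{remark}
In the presence of a twisted mode, nearly exact norms must degenerate, as \eqref{eq:scaled} does when $s\to\infty$. Let $Q^j$ be localizable with $\big|Q^j(y)-\|A^*y\|^2\big|\le\delta_j\|A^*y\|^2$ on $\Yc$, where $\delta_j\to0$. The first part of the proof shows that $Q^j(y)\to\|A^*y\|^2$ for every finite sum $y$ of elementary functions. Approximating the mode by such sums gives $\inf_{0\ne y\in\Y}Q^j(y)/\|y\|^2\to0$.
\end{remark}

\section{Necessity of the maximum principle}\label{sec:nec}

We now construct twisted modes with $\HH=\R^3$ and twists in $SO(3)$. A suitable twist acts on a fine mesh like a large absorbing term. Switching it off on a subdomain lets us choose the parity of an eigenvalue count. We use $SO(3)$ because it is connected and acts in odd dimension.

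\subsection{Two lemmas}
Let $\om_K$ be the union of the (closed) elements that meet $K$.

\begin{lemma}\label{lem:strong}
Every mesh has an $SO(3)$-valued twist $U^\sharp$ with the following property. If an $SO(3)$-valued twist $U$ agrees with $U^\sharp$ on all interior facets that meet $K$, then
\[
 \|v\|_{L_2(K)}\le Ch\|\nabla v\|_{L_2(\om_K)}\qquad\text{for all }v\in V_U .
\]
Here $C$ depends only on $d$ and the shape regularity.
\end{lemma}

\begin{proof}
Color the facets so that distinct facets meeting a common element have distinct colors. A greedy coloring needs a number $n$ of colors that is bounded in terms of $d$ and the shape regularity. Fix $n$ rotations that freely generate a free subgroup of $SO(3)$ \cite[Chapter 2]{Wagon}. Orient each interior facet and assign to it the generator of its color.

Let $\bar v_{K'}$ denote the mean of $v$ on $K'$, let $h_K$ be the diameter of $K$, and put $\delta=h_K^{1-d/2}\|\nabla v\|_{L_2(\om_K)}$. Choose two distinct ridges of $K$. Starting from $K$, walk around each of them by crossing the facets that contain it. After a bounded number of steps, through elements of comparable size, each walk either reaches a boundary facet or returns to $K$. By the trace and Poincar\'e inequalities, $|\bar v_{K''}-U_{K''K'}\bar v_{K'}|\le C\delta$ at each step, and $|\bar v_{K'}|\le C\delta$ if $K'$ has a boundary facet. So $|\bar v_K|\le C\delta$ if a walk reaches the boundary.

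Otherwise the products $g,g'$ of the rotations along the two loops satisfy
\[
 |g\bar v_K-\bar v_K|+|g'\bar v_K-\bar v_K|\le C\delta .
\]
Each is a word in at least three distinct generators, each used once. The two words share at most one generator, because at most one facet contains both ridges. Their images in the abelianized group are therefore linearly independent. Commuting elements of a free group are powers of a common element, so $g$ and $g'$ do not commute. Hence these rotations have no common nonzero fixed vector. Only finitely many pairs $(g,g')$ can occur, so again $|\bar v_K|\le C\delta$. The Poincar\'e inequality on $K$ finishes the proof.
\end{proof}

A \emph{box set} is the interior of a finite union of closed axis-parallel boxes. It has finitely many components, and they are box sets. Its boundary is flat, with the set lying on one side, away from a set of codimension two. The truncation and cutoff argument of Lemma~\ref{lem:dense} therefore shows that box sets are stable.

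\begin{lemma}\label{lem:domain}
If $r(\om)>1$, there is a box set $D$ with $\bar D\subset\om$ such that the spectrum of $R_D$ in $[1,\infty)$ consists of one algebraically simple eigenvalue, which is larger than one.
\end{lemma}

\begin{proof}
Exhaust $\om$ by box sets. By (R3), some box set $P$ with $\bar P\subset\om$ has $r(P)>1$. Again by (R3), the function $t\mapsto r(P\cap\{x_1<t\})$ is continuous. It vanishes for very negative $t$, so it takes the value one. For that $t$, some component $D_0$ of $P\cap\{x_1<t\}$ has $r(D_0)=1$, and this eigenvalue is simple by (R2).

Let $D_\varepsilon$ be the interior of $\bar D_0+[-\varepsilon,\varepsilon]^d$. It is a connected box set, and its closure lies in $\om$ for small $\varepsilon$. Let $\phi$ be the positive eigenfunction of $R_{D_0}$ and $\phi^*$ that of $R_{D_\varepsilon}^*$. By (R1) and (R2),
\[
 r(D_\varepsilon)(\phi,\phi^*)=(R_{D_\varepsilon}\phi,\phi^*)>(R_{D_0}\phi,\phi^*)=(\phi,\phi^*),
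\]
so $r(D_\varepsilon)>1$. By (R3), $R_{D_\varepsilon}\to R_{D_0}$ in norm. Hence, for small $\varepsilon$, a fixed small disk about $1$ contains the interval $[1,r(D_\varepsilon)]$ and exactly one eigenvalue of $R_{D_\varepsilon}$, counted with multiplicity. Take $D=D_\varepsilon$.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:main}}
Suppose that the maximum principle fails, so that $r(\om)>1$. For an $SO(3)$-valued twist $U$, define $R_U$ on $L_2(\om)^3$ by \eqref{eq:resolvent} with $V_U$ in place of $\Ho(D)$. It is well defined and compact by \eqref{eq:garding}. By Theorem~\ref{thm:twist}, it suffices to find a $U$ for which $1$ is an eigenvalue of $R_U$.

\emph{Step 1: continuity in the twist.} Fix the mesh, and let $U_j\to U$ and $g_j\rightharpoonup g$. The functions $R_{U_j}g_j$ are bounded in $H^1$ on each element, and their weak limit points lie in $V_U$. Every elementary $v\in V_U$ is a strong limit of members of $V_{U_j}$, obtained by untwisting $v$ and twisting it by $U_j$. By Lemma~\ref{lem:dense}, each limit point equals $R_Ug$. So \eqref{eq:criterion} holds, and $U\mapsto R_U$ is continuous in norm.

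\emph{Step 2: the case $b=0$.} Here $R_U$ is self-adjoint and nonnegative. Its largest eigenvalue is continuous in $U$ and equals $r(\om)>1$ for the identity twist. By Lemma~\ref{lem:strong},
\[
 a(v,v)\ge\big((Ch^2\amax)^{-1}-\|\gamma\|_{L_\infty}\big)\|v\|^2\qquad\text{on }V_{U^\sharp} .
\]
If $h^2\amax\|\gamma\|_{L_\infty}\le c:=1/(2C)$, the largest eigenvalue of $R_{U^\sharp}$ is therefore less than one. Since the set of twists is connected, it equals one for some $U$. This proves the last assertion of the theorem.

\emph{Step 3: twists that imitate a subdomain.} Let $b$ be arbitrary, and consider a uniformly shape-regular sequence of meshes with $h\to0$. Take $D$ from Lemma~\ref{lem:domain}. Let $U^D$ be the identity on facets that meet $D$, and let it equal $U^\sharp$ on all others. We claim that, in operator norm,
\begin{equation}\label{eq:limits}
 R_{U^\sharp}\to0,\qquad R_{U^D}\to R_D\oplus R_D\oplus R_D\qquad\text{as }h\to0 .
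\end{equation}
The first limit follows from Lemma~\ref{lem:strong} and \eqref{eq:garding}.

For the second, let $g_h\rightharpoonup g$ and $\nu_h=R_{U^D}g_h$. The broken $H^1$ norms of $\nu_h$ are bounded. Rotations preserve length, so $|\nu_h|$ is bounded in $\Ho(\om)$. Also $\nu_h|_D$ is bounded in $H^1(D)^3$. By Lemma~\ref{lem:strong}, $\nu_h\to0$ in $L_2$ on compact subsets of $\om\setminus\bar D$. Along a subsequence, $\nu_h$ thus converges a.e.\ in $\om$, and weakly in $H^1(D)^3$, to a function $\nu$ that vanishes outside $D$. Moreover $|\nu_h|\to|\nu|$ weakly in $\Ho(\om)$ and strongly in $L_2$. Hence $\nu_h\to\nu$ in $L_2$.

Since $D$ is stable, $|\nu|\in\Ho(D)$. Each component of $\nu$ lies in $H^1(D)$ and is dominated by $|\nu|$, so it also lies in $\Ho(D)$. Finally, $C_c^\infty(D)^3\subset V_{U^D}$, so we can pass to the limit in the equation. This gives $\nu=R_Dg$ componentwise, and \eqref{eq:criterion} proves \eqref{eq:limits}.

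\emph{Step 4: parity.} For a real compact operator that does not have the eigenvalue $1$, count the real eigenvalues larger than $1$ with algebraic multiplicity. The parity of this count is locally constant in the operator norm, because nonreal eigenvalues come in conjugate pairs. By \eqref{eq:limits} and Lemma~\ref{lem:domain}, for small $h$ the count is even for $R_{U^\sharp}$ and odd for $R_{U^D}$. Join $U^\sharp$ to $U^D$ by a path of $SO(3)$-valued twists. By Step 1, some twist on this path has the eigenvalue $1$.

So all sufficiently fine meshes of the sequence carry a twisted mode and admit no exact test norm. Hence (4) implies (1). \qed

\end{document}
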